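\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\defeq}{\coloneqq}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\begin{document}
\title{VARMA processes with instantaneous effects: A short proof of the global Markov property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the global Markov property for VARMA processes}
\institute{}
\maketitle

\begin{abstract}
Graphical reasoning about time series depends on the global Markov property, which turns separation in an infinite graph into conditional independence. Gonz\'alez-P\'erez proved this property for VARMA processes with instantaneous effects. This work gives a short, direct proof under the same hypotheses. First, we subtract from each variable the effect of the conditioning variables. Second, we observe that separation sorts the residuals into two groups which share no innovation. The theorem follows because the conditioning variables and their residuals determine each other. The only time series result needed is the MA($\infty$) representation, and no Markov property for finite graphs is assumed. In addition, the argument identifies total causal effects by instrumental variables under a weaker graphical condition.
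\end{abstract}

\section{Introduction}\label{sec:Intro}
Observations collected over time usually depend on their own past. VARMA models describe this dependence through linear equations in finitely many earlier values and innovations, and their classical theory is presented in \cite{BD}. When the equations are read causally, they also define a graph, and one would like to read conditional independencies off it. The statement which permits this is the global Markov property. It was established in \cite{VP,LDLL} for finite directed acyclic graphs, and in \cite{Koster} for finite Gaussian systems with correlated errors.

However, the graph of a stationary time series has an infinite past, so these results do not apply as they stand. In \cite[Thm.~1]{Thams} the property is obtained for VAR processes whose effects are all lagged. A version for non-linear processes, under a mixing condition, is given in \cite{Hochsprung}. Gonz\'alez-P\'erez \cite[Thm.~3]{GP} proves it for VARMA processes with instantaneous effects, with no assumption of mixing or of densities, by extending the inductive argument of \cite{Thams} in two stages. The purpose of this work is to prove that theorem directly, from one identity between sums over paths and one partition of the innovations. The partition has precedents outside time series, most closely in \cite{DCH,HDC}, which are discussed in Section~\ref{sec:Comment}.

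The paper proceeds as follows. Section~\ref{sec:Prelim} fixes the graph terminology and the model. Section~\ref{sec:GMP} presents the two steps of the argument and the global Markov property, and compares them with earlier work. Section~\ref{sec:IV} applies the same steps to instrumental variables, and Section~\ref{sec:Conclusion} concludes. All proofs are in Appendix~\ref{sec:Proofs}.

\section{Preliminaries}\label{sec:Prelim}
This section collects the definitions and two standard facts: open walks can be shortened to open paths, and a stable VARMA process has an MA($\infty$) representation.

\subsection{Directed acyclic graphs and acyclic directed mixed graphs}
An acyclic directed mixed graph (ADMG) has directed edges $\to$ and bi-directed edges $\leftrightarrow$, and no directed cycle. It is a directed acyclic graph (DAG) if all its edges are directed. Graphs may be infinite. A \emph{walk} is a finite sequence of nodes together with an edge between each two consecutive ones, and a \emph{path} is a walk with distinct nodes. We call $u$ an ancestor of $v$, and $v$ a descendant of $u$, if $u=v$ or there is a directed path from $u$ to $v$. The set of ancestors of nodes in $B$ is $AN(B)$.

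\begin{definition}[$m$-separation {\cite[Sec.~2.1]{Richardson}}]
An intermediate occurrence of a node on a walk is a \emph{collider} if both adjacent edges have an arrowhead at it, and a \emph{non-collider} otherwise. A walk with endpoints outside $B$ is \emph{open} given $B$ if all its colliders lie in $AN(B)$ and none of its non-colliders lies in $B$. For pairwise disjoint sets of nodes $A,B,C$, we say that $A$ and $C$ are \emph{$m$-separated} by $B$ if no path from $A$ to $C$ is open given $B$. In a DAG this is called $d$-separation.
\end{definition}

Walks are more convenient than paths because they can always be concatenated. It is well known that they lead to the same notion of separation (see for instance \cite{Shachter}). We include a proof of the direction we need.

\begin{lemma}\label{lemma:Walk}
If two distinct nodes of a DAG are joined by a walk which is open given $B$, then they are joined by a path which is open given $B$.
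\end{lemma}

\subsection{VARMA processes with instantaneous effects}
\begin{definition}[VARMA process with instantaneous effects {\cite[Def.~14]{GP}}]\label{def:VARMA}
Let $p,q\ge0$. A VARMA($p,q$) process with instantaneous effects is the stationary solution $S$ of
\begin{equation}\label{eq:VARMA}
S_t=\sum_{k=0}^p\Phi_kS_{t-k}+\sum_{k=0}^q\Theta_k\varepsilon_{t-k},\qquad t\in\mathbb{Z},
\end{equation}
where $\Phi_k,\Theta_k\in\mathbb{R}^{d\times d}$, $\Theta_0=I_d$, and:
\begin{enumerate}
\item the graph with an edge $j\to i$ whenever $(\Phi_0)_{i,j}\ne0$ has no loops or directed cycles,
\item all roots of $\det((I_d-\Phi_0)\lambda^p-\Phi_1\lambda^{p-1}-\dots-\Phi_p)$ satisfy $|\lambda|<1$,
\item the vectors $\varepsilon_t$ are i.i.d., with jointly independent components and finite second moments.
\end{enumerate}
\end{definition}

Put $P(z)=I_d-\sum_{k=0}^p\Phi_kz^k$ and $\Theta(z)=\sum_{k=0}^q\Theta_kz^k$. The matrix $P(z)$ is invertible at $z=0$ by the first condition, and for $0<|z|\le1$ by the second. Hence the stationary solution is unique and has the MA($\infty$) representation \cite[Thm.~11.3.1]{BD}\footnote{To obtain the normal form used there, centre the variables, multiply Equation~\eqref{eq:VARMA} by $P(0)^{-1}$, and take $P(0)^{-1}\varepsilon_t$ as the noise.}
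\begin{equation}\label{eq:MA}
S_t=\sum_{k\ge0}\Psi_k\varepsilon_{t-k},\qquad
\sum_{k\ge0}\Psi_kz^k=P(z)^{-1}\Theta(z),\qquad
\sum_{k\ge0}\lVert\Psi_k\rVert<\infty.
\end{equation}
In particular, the series for $S_t$ converges absolutely almost surely.

\begin{definition}[Full-time DAG and marginalized ADMG {\cite[Def.~14--15]{GP}}]\label{def:Graphs}
The full-time DAG $\G_{full}$ has as nodes the endogenous variables $V=\{S_t^i\}$ and the innovations $\cE=\{\varepsilon_t^i\}$, with $t\in\mathbb{Z}$ and $1\le i\le d$. It has an edge $S_{t-k}^j\to S_t^i$ with coefficient $(\Phi_k)_{i,j}$, and an edge $\varepsilon_{t-k}^j\to S_t^i$ with coefficient $(\Theta_k)_{i,j}$, whenever that coefficient is non-zero.

The full-time marginalized ADMG $\G_S$ has nodes $V$. It keeps the directed edges between them, and has an edge $u\leftrightarrow v$ whenever $u\ne v$ have a common parent in $\cE$.
\end{definition}

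\begin{remark}
In \cite{GP}, $\G_S$ is built by repeating the latent projection of a window of $\max(p,q)+2$ time points. This gives the same graph, since innovations have no parents and no edge of $\G_{full}$ spans more than $\max(p,q)$ time steps.
\end{remark}

We use the same symbol for a node and its random variable, and likewise for a finite set of nodes and its random vector.

\section{The global Markov property}\label{sec:GMP}
Our aim is to reduce conditional independence to the ordinary independence of two disjoint families of innovations. We begin by removing from each variable the part which it receives through the conditioning set.

\subsection{Residuals with respect to a conditioning set}
\begin{definition}[Free paths and residuals]
Let $B\subset V$ be finite. A directed path in $\G_{full}$ with at least one edge is \emph{$B$-free} if none of its intermediate nodes lies in $B$. Its endpoints may lie in $B$. Let $w_B(u,v)$ be the sum, over all $B$-free paths from $u$ to $v$, of the product of the coefficients along the path. The \emph{residual} of a node $v\in V$, which may itself belong to $B$, is
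\begin{equation}\label{eq:Residual}
R_v\defeq v-\sum_{b\in B}w_B(b,v)\,b.
\end{equation}
For $D\subset V$ we write $R_D=(R_v)_{v\in D}$.
\end{definition}

Each $w_B(u,v)$ is a finite sum, because a directed path stays between the times of its endpoints. Note also that $w_B(v,v)=0$. The next result is a form of Wright's path rule \cite{Wright}. It shows that $R_v$ depends only on the innovations which have a $B$-free path to $v$.

\begin{proposition}\label{prop:Residual}
For every finite $B\subset V$ and every $v\in V$, almost surely
\[
R_v=\sum_{e\in\cE}w_B(e,v)\,e,
\]
and the series converges absolutely.
\end{proposition}

\begin{example}
Consider the process
\[
\begin{cases}
X_t=\frac12X_{t-1}+\varepsilon_t^X\\
Y_t=X_t+\varepsilon_t^Y+\frac12\varepsilon_{t-1}^Y
\end{cases}.
\]
Its ADMG has the edges $X_{t-1}\to X_t$, $X_t\to Y_t$ and $Y_{t-1}\leftrightarrow Y_t$, and $X_0$ is $m$-separated from $X_2$ by $B=\{Y_0,X_1,Y_2\}$. The variables $X_0,Y_0,X_1$ are their own residuals, and involve only $\varepsilon_{-1}^Y$, $\varepsilon_0^Y$ and the $\varepsilon_s^X$ with $s\le1$. The other two residuals,
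\[
R_{X_2}=X_2-\tfrac12X_1=\varepsilon_2^X,\qquad
R_{Y_2}=Y_2-\tfrac12X_1=\varepsilon_2^X+\varepsilon_2^Y+\tfrac12\varepsilon_1^Y,
\]
involve none of these innovations. Thus the five residuals form two independent groups, with $B$ divided between them.
\end{example}

\subsection{The global Markov property for VARMA processes with instantaneous effects}
The division seen in the example is available whenever separation holds.

\begin{proposition}\label{prop:Split}
Let $A,B,C\subset V$ be finite and pairwise disjoint, with $A$ and $C$ $m$-separated by $B$ in $\G_S$. Then there are partitions $\cE=\cE_1\sqcup\cE_2$ and $B=B_1\sqcup B_2$, with possibly empty parts, such that every innovation with a $B$-free path to $A\cup B_1$ lies in $\cE_1$, and every innovation with a $B$-free path to $C\cup B_2$ lies in $\cE_2$.
\end{proposition}

Together, the two propositions say that $(R_A,R_{B_1})$ is independent of $(R_C,R_{B_2})$. Since $B$ and $R_B$ differ by an invertible triangular change of variables, we arrive at the main result.

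\begin{theorem}[Global Markov property for VARMA processes with instantaneous effects {\cite[Thm.~3]{GP}}]\label{thm:GMP}
Let $S$ be a process as in Definition~\ref{def:VARMA}, and let $A,B,C\subset V$ be finite and pairwise disjoint. If $B$ $m$-separates $A$ from $C$ in $\G_S$, then $A\indep C\mid B$.
\end{theorem}

\begin{remark}
For $q=0$ the graph $\G_S$ has no bi-directed edges, and is the usual full-time graph of a VAR process. Therefore \cite[Thm.~2]{GP} and, when $\Phi_0=0$, \cite[Thm.~1]{Thams} are special cases.
\end{remark}

\subsection{A comment on earlier proofs}\label{sec:Comment}
The proof in \cite{GP} starts from that of \cite{Thams}. It selects a sufficiently long time window, enlarges $A$ and $C$ with the help of the moralized graph, and removes sink nodes by induction, with separate cases according to the position of the sink and of its ancestors. Instantaneous effects are then handled by comparing the graph and the innovations with those of an equivalent process without such effects. Finally, the moving average part is absorbed into a VAR process of twice the dimension. The present proof needs none of these steps. The infinite past enters only when Equation~\eqref{eq:LastVisit} below is summed over the innovations, and instantaneous, lagged and moving average edges are all treated alike.

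The theorem of \cite{Hochsprung} allows non-linear equations, which we do not consider. As explained in \cite[Sec.~3.3]{GP}, it requires $\alpha$-mixing and one innovation per equation, so it does not contain Theorem~\ref{thm:GMP}.

Several ideas used here are known in other settings. Dividing the noise variables into two groups goes back at least to Pearl and Dechter \cite{PD}, whose claim for discrete systems with feedback was corrected by Neal \cite{Neal}. Proposition~\ref{prop:Split} is in substance one direction of the equivalence between $d$-separation and the topological separation of De Lara, Chancelier and Heymann \cite{DCH}. The same authors derive conditional independence from such a splitting in their information dependency models \cite{HDC}. Free paths correspond to the unblocked ancestors used in \cite[Def.~3.2]{Zhang} for a deterministic characterization of $d$-separation. Our contribution is to combine the splitting with the explicit residuals \eqref{eq:Residual}, which settle both the infinite past and the conditioning step in a few lines.

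\section{Instrumental variables for VARMA processes with instantaneous effects}\label{sec:IV}
This section, which is not needed for Theorem~\ref{thm:GMP}, records a second use of the two propositions. Let $Y\in V$ and let $\cX\subset V\setminus\{Y\}$ be finite. The \emph{causal paths} of \cite[Sec.~5]{GP} are the $\cX$-free paths from $\cX$ to $Y$, and the \emph{total causal effect} of $\cX$ on $Y$ is the row vector $\beta=(w_{\cX}(x,Y))_{x\in\cX}$. Thus $Y-\beta\cX$ is itself a residual. Let $\G'_{full}$ and $\G'_S$ be obtained from $\G_{full}$ and $\G_S$ by deleting the first edge of every causal path.

\begin{theorem}[Identification by instrumental variables]\label{thm:IV}
Let $S$ be a process as in Definition~\ref{def:VARMA}, let $Y\in V$, and let $\cX,\cI,B\subset V\setminus\{Y\}$ be finite and pairwise disjoint. Assume that:
\begin{itemize}
\item[(1)] $\cI$ and $Y$ are $m$-separated by $B$ in $\G'_S$,
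\item[(2)] no node of $B$ is a descendant of a node of $\cX$ in $\G_S$.
\end{itemize}
Then $Y-\beta\cX\indep\cI\mid B$. In particular $\E[\Cov(Y-\beta\cX,\cI\mid B)]=0$, and $\beta$ is the only solution of this equation if $\E[\Cov(\cX,\cI\mid B)]$ has full row rank.
\end{theorem}

\begin{remark}
This contains parts (i) and (ii) of \cite[Thm.~6]{GP}, which extends \cite[Thm.~5]{Thams}. In place of (2), \cite{GP} imposes the stronger condition that no ancestor of $B$ equals, or shares a bi-directed edge with, a descendant of $\cX\cup\{Y\}$.
\end{remark}

\section{Conclusions and future work}\label{sec:Conclusion}
We have derived the global Markov property for VARMA processes with instantaneous effects from the MA($\infty$) representation, by cutting paths at their last visit to the conditioning set and dividing the innovations into two groups. The same steps identify total causal effects. The faithfulness theorems of \cite{GP} and the consistency of its estimator are separate results, which we have not revisited.

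Finiteness of $B$ is used twice: to sum Equation~\eqref{eq:LastVisit}, and to recover $B$ from $R_B$. A natural next question is under which conditions these two steps remain valid when one conditions on the whole past of some components.

\appendix
\section{Proofs}\label{sec:Proofs}

\subsubsection*{Proof of Lemma~\ref{lemma:Walk}.}
Take a shortest open walk $v_0,\dots,v_n$ between the two nodes. Suppose that $v_i=v_j=x$ with $i<j$, and delete the part between these two occurrences. Every intermediate occurrence of the new walk keeps its two edges, except $x$ when $0<i<j<n$.

If $x$ is now a non-collider, one of its two edges points away from it. Then $v_i$ or $v_j$ was a non-collider, so $x\notin B$. If $x$ is now a collider, then $v_{i-1}\to v_i$. Follow the old walk from $v_i$ for as long as its edges point forward. By acyclicity we stop before position $j$, and we stop at a collider (possibly $v_i$), so $x\in AN(B)$. Hence the shorter walk is open, a contradiction. \qed

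\subsubsection*{Proof of Proposition~\ref{prop:Residual}.}
Suppose first that $B=\emptyset$. Let $W_k$ be the matrix with entries $(W_k)_{i,j}=w_\emptyset(\varepsilon_{t-k}^j,S_t^i)$. It does not depend on $t$, and it vanishes for $k<0$. Sorting paths by their last edge gives $W_k=\Theta_k+\sum_{l=0}^p\Phi_lW_{k-l}$ for $k\ge0$, where $\Theta_k=0$ for $k>q$. That is, $P(z)\sum_kW_kz^k=\Theta(z)$ as formal power series. As $P(0)$ is invertible, $W_k=\Psi_k$, and the claim is Equation~\eqref{eq:MA}.

For general $B$, a directed path from $e\in\cE$ to $v$ is either $B$-free or has a last intermediate node $b\in B$. In the second case it consists of a directed path from $e$ to $b$ followed by a $B$-free path from $b$ to $v$. By acyclicity, every such pair forms a path. Therefore
\begin{equation}\label{eq:LastVisit}
w_B(e,v)=w_\emptyset(e,v)-\sum_{b\in B}w_B(b,v)\,w_\emptyset(e,b).
\end{equation}
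Multiply by $e$ and sum over $e\in\cE$. By the first case, the right-hand side is a finite linear combination of absolutely convergent series, with sum $v-\sum_{b\in B}w_B(b,v)\,b=R_v$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:Split}.}
Throughout, ``open'' means open given $B$. First,
\begin{equation}\label{eq:NoWalk}
\text{no walk from $A$ to $C$ in $\G_{full}$ is open.}
\end{equation}
Otherwise Lemma~\ref{lemma:Walk} gives an open path. Innovations have no parents, so each innovation on this path appears as $u\leftarrow e\to v$ with distinct $u,v\in V$. Replace each such segment by $u\leftrightarrow v$. The arrowheads at the remaining nodes are unchanged, and so is ancestry within $V$. We obtain an open path from $A$ to $C$ in $\G_S$, contrary to the hypothesis.

Let $\cE_1$ be the set of innovations joined to $A$ by an open walk in $\G_{full}$. Write $e\leadsto v$ if there is a $B$-free path from the innovation $e$ to $v$. On a walk, the intermediate nodes of such a path are non-colliders outside $B$, and so is any intermediate innovation. Consequently:
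\begin{itemize}
\item[(a)] If $e\leadsto a\in A$, then $e\in\cE_1$, as the path itself is open.
\item[(b)] If $e\leadsto c\in C$, then $e\notin\cE_1$. Otherwise, appending the path to an open walk from $A$ to $e$ would contradict \eqref{eq:NoWalk}.
\item[(c)] If $e\leadsto b$ and $e'\leadsto b$ with $b\in B$ and $e\in\cE_1$, then $e'\in\cE_1$. Indeed, extend an open walk from $A$ to $e$ by $e\to\dots\to b\leftarrow\dots\leftarrow e'$. The only new collider is $b$, so the walk stays open.
\end{itemize}
Put $B_1=\{b\in B\colon e\leadsto b\text{ for some }e\in\cE_1\}$, $B_2=B\setminus B_1$ and $\cE_2=\cE\setminus\cE_1$. The claim for $A\cup B_1$ follows from (a) and (c), and the claim for $C\cup B_2$ from (b) and the definition of $B_2$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:GMP}.}
By Propositions~\ref{prop:Residual} and~\ref{prop:Split}, $(R_A,R_{B_1})$ is a function of $\cE_1$ and $(R_C,R_{B_2})$ is a function of $\cE_2$. These two vectors are therefore independent. For bounded measurable $f$ and $g$ it follows that
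\[
\E[f(R_A)g(R_C)\mid R_B]=\E[f(R_A)\mid R_{B_1}]\;\E[g(R_C)\mid R_{B_2}],
\]
since both sides have the same integral over each event $\{R_{B_1}\in F_1,\,R_{B_2}\in F_2\}$. Taking $g=1$ or $f=1$ identifies the two factors with the conditional expectations given $R_B$. Hence $R_A\indep R_C\mid R_B$.

List the nodes of $B$ so that ancestors come first. By Equation~\eqref{eq:Residual}, $R_B$ is the image of $B$ under a triangular matrix with unit diagonal. Thus $\sigma(R_B)=\sigma(B)$, and $R_A\indep R_C\mid B$. Finally, $A-R_A$ and $C-R_C$ are functions of $B$, so $A\indep C\mid B$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:IV}.}
Let $R_v$ denote residuals with respect to $B$, and let $Z$ be the residual of $Y$ with respect to $\cX\cup B$, all computed in $\G_{full}$. By (2), $w_{\cX\cup B}(x,Y)=w_{\cX}(x,Y)$ for $x\in\cX$. Hence $Z$ differs from $Y-\beta\cX$ by a linear function of $B$.

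The proof of Proposition~\ref{prop:Split} works in any DAG in which the innovations have no parents. By (1) it applies to $\G'_{full}$ and $\G'_S$ with $A=\cI$ and $C=\{Y\}$, and gives partitions $\cE_1\sqcup\cE_2$ and $B_1\sqcup B_2$. We check that the paths which contribute to $Z$, $R_B$ and $R_{\cI}$ in Proposition~\ref{prop:Residual}, all of which are $B$-free, survive in $\G'_{full}$.

Every deleted edge starts in $\cX$. The paths contributing to $Z$ avoid $\cX$ by definition, and those contributing to $R_B$ avoid it by (2). Suppose that a directed path to $i\in\cI$ contains a deleted edge, and let $x\to u$ be the last one. Then $\G'_{full}$ contains directed paths, possibly of length zero, from $u$ to $i$ and from $u$ to $Y$, the latter being the rest of a causal path. Both avoid $B$ by (2). Together they form an open walk from $i$ to $Y$, contradicting \eqref{eq:NoWalk} for $\G'_{full}$.

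So $(R_{\cI},R_{B_1})$ is a function of $\cE_1$ and $(Z,R_{B_2})$ is a function of $\cE_2$. As in the proof of Theorem~\ref{thm:GMP}, we get $Z\indep R_{\cI}\mid B$, and hence $Y-\beta\cX\indep\cI\mid B$. This gives the moment equation. Any other solution $\beta'$ satisfies $(\beta-\beta')\,\E[\Cov(\cX,\cI\mid B)]=0$, so $\beta'=\beta$ under the rank condition. \qed

\end{document}
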